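# Differentially Private Stochastic Compositional Optimization with Two Curators

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic compositional optimization uses two samples, one for the outer function and one for the inner function. Existing private algorithms entrust both to a single curator, and their guarantees do not involve the dimension $p$ of the inner value. We ask what changes when each sample stays with its own curator and all communication must be $(\epsilon,\delta)$-differentially private. We determine the minimax excess population loss, up to logarithmic factors, for layerwise convex problems and for well-conditioned strongly convex problems. With $m$ inner records and a $C_f$-smooth outer function, the rate contains a new term $\min\{r,C_fr^2\}$, where $r=\sqrt p/(\epsilon m)$. No amount of interaction removes this term, even when the decision variable is a scalar. A polynomial dependence on $p$ is already necessary for least squares.

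## 1 INTRODUCTION

A stochastic compositional optimization (SCO) problem has the form

$$\min_{x\in\mathcal X}\ \Phi(x):=f(g(x)),\qquad f(y):=\mathbb E_{\xi\sim\mathcal P}F(y;\xi),\quad g(x):=\mathbb E_{\zeta\sim\mathcal Q}G(x;\zeta),$$

where $\mathcal X\subset\mathbb R^d$ and $G$ takes values in $\mathbb R^p$. The data are $n$ outer records drawn from $\mathcal P$ and $m$ inner records drawn from $\mathcal Q$.

Liu et al. (2026) initiated the study of SCO under differential privacy (DP). Their noisy gradient methods keep a secret, unperturbed estimate of $g(x)$ and evaluate outer gradients there. Noise enters only in $\mathbb R^d$, and $p$ is absent from their bounds. This requires one party to see both samples. Yet the two samples describe different populations and may well belong to different institutions. Can two curators who do not trust each other obtain the same guarantees?

For an ordinary expected loss, a second curator causes no difficulty, since each curator can perturb its own share of the gradient. For a composition, we show that the answer is no, and we find the cost. Write $k=\min\{d,p\}$ and $r=\sqrt p/(\epsilon m)$, and define

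$$\alpha:=\frac1{\sqrt n}+\frac1{\sqrt m}+\frac{\sqrt k}{\epsilon n}+\frac{\sqrt d}{\epsilon m}+\min\{r,C_fr^2\},\qquad 
\alpha_{\rm sc}:=\frac1n+\frac1m+\frac{k}{\epsilon^2n^2}+\frac{d+p}{\epsilon^2m^2}.$$

We prove that the two-curator minimax rate is $\tilde\Theta(\min\{1,\alpha\})$ for layerwise convex problems, smooth or not. For smooth problems with a fixed small strong convexity parameter, it is $\tilde\Theta(\min\{1,\alpha_{\rm sc}\})$.

For example, take $d=\epsilon=1$, $n=m=N$, $p=N^2$ and $\delta=N^{-2}$. In the strongly convex case one curator achieves loss $\tilde O(1/N)$, whereas two curators cannot get below a constant. Table 1 collects the rates.

**Table 1:** Excess population loss, omitting logarithms and the strong convexity parameter. The bounds of Liu et al. are quoted as stated there and are not used in our proofs.

| Problem | Result | Curators | Population loss | Matching lower bound |
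|---|---|---|---|---|
| Strongly convex | Liu et al., Thm 4.3 | 1 | $\frac1n+\frac1{\sqrt m}+\frac{\sqrt d}{\epsilon}(\frac1n+\frac1m)$ | – |
| Strongly convex | Thm 4.2 | 1 | $\frac1n+\frac1m+\frac d{\epsilon^2}(\frac1{n^2}+\frac1{m^2})$ | – |
| Strongly convex | Thm 4.2 | 2 | $\alpha_{\rm sc}$ | Thm 5.1 |
| Convex | Liu et al., Thm 4.5 | 1 | $\frac1{\sqrt n}+\frac1{\sqrt m}+\frac{\sqrt d}{\epsilon}(\frac1n+\frac1m)$ | – |
| Layerwise convex | Thm 4.3 | 2 | $\alpha$ | Thm 5.1 |

**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 gives the protocols, Section 5 the lower bounds, and Section 6 the remaining questions. The proofs are in Appendices A–C.

## 2 RELATED WORK

### 2.1 Stochastic Compositional Optimization

Tracking the inner value by a running average goes back to Wang et al. (2017). Zhang and Lan (2020) developed primal–dual methods under layerwise convexity, and our convex protocol follows their viewpoint. Yang et al. (2024) connected stability and generalization for SCO. To control generalization, we combine the phased regularization of Feldman et al. (2020), also used by Liu et al. (2026), with the stability of regularized saddle points (Zhang et al., 2021).

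### 2.2 Differential Privacy with Several Curators

McGregor et al. (2010) proved that two parties need error $\tilde\Omega(\sqrt n)$ to privately compute the inner product of two $n$-bit strings, while one curator needs only constant error. See also Haitner et al. (2022). After normalization this gap is of the order of the sampling error, so it does not separate population losses.

Lowy and Razaviyayn (2023) obtained near-optimal rates for averages of convex losses held in several silos. Auddy et al. (2026) studied minimax rates and interaction for linear regression when servers hold different attributes of the same individuals. In our problem the two samples are independent and are coupled only by the objective. We know of no earlier rates for SCO with two curators.

### 2.3 Lower Bound Techniques

We build on fingerprinting (Bun et al., 2014), in particular the Beta priors of Steinke and Ullman (2017). We combine it with a one-sided rectangle argument in the spirit of the richness method of Miltersen et al. (1998). The least-squares bound uses the sampling theorem of Klartag and Regev (2011). It also uses Fisher information bounds under DP (Cai et al., 2024) and the passage from Fisher information to mutual information through a log-Sobolev inequality (Aras et al., 2019).

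## 3 PRELIMINARIES

### 3.1 Notations

Norms are Euclidean for vectors and spectral for matrices, and $\nabla G\in\mathbb R^{d\times p}$. For a dataset $S=(S_\xi,S_\zeta)$, the empirical functions are $f_S$, $g_S$ and $\Phi_S=f_S\circ g_S$. The map $\mathrm{clip}_B$ is projection onto the centered ball of radius $B$. The excess population loss of an output $\hat x$ is $\mathbb E[\Phi(\hat x)-\Phi(x^*)]$, where $x^*$ minimizes $\Phi$ on $\mathcal X$. Tildes hide polylogarithmic factors in $n$, $m$ and $1/\delta$.

### 3.2 Assumptions

The triple $(\mathcal X,F,G)$ is public, while $\mathcal P$ and $\mathcal Q$ are unknown. The following normalization holds unless stated otherwise.

**Assumption 3.1.** *The set $\mathcal X$ is convex and compact, with diameter at most 1. Each $G(\cdot;\zeta)$ is differentiable, with $\|G\|\le1$ and $\|\nabla G\|\le1$ on $\mathcal X$. Each $F(\cdot;\xi)$ is 1-Lipschitz on $\mathbb R^p$ and has a $C_f$-Lipschitz gradient. Here $C_f\in[1,\infty]$, and $C_f=\infty$ allows nondifferentiable functions.*

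We study two cases. The first is the strongly convex setting of Liu et al. (2026), with normalized constants.

**Assumption 3.2 (strong convexity).** *We have $C_f=1$, and each $\nabla G(\cdot;\zeta)$ is 1-Lipschitz. The functions $\Phi$ and $F(g_S(\cdot);\xi)$ are $\mu$-strongly convex for all $S$ and $\xi$, where $0<\mu\le1$.*

The second is the usual sufficient condition for their convexity hypothesis.

**Assumption 3.3 (layerwise convexity).** *Each $F(\cdot;\xi)$ is convex. Whenever $\lambda$ is a subgradient of some $F(\cdot;\xi)$ at some point, $\langle\lambda,G(\cdot;\zeta)\rangle$ is convex for every $\zeta$.*

This covers convex $F$ with affine $G$, and convex nondecreasing $F$ with coordinatewise convex $G$.

### 3.3 Differential Privacy

The *outer curator* holds $S_\xi$ and the *inner curator* holds $S_\zeta$. A protocol consists of any finite number of messages of unrestricted length. Each message is a measurable function of the sender's data, the sender's private coins and the earlier messages. The transcript $\Pi$ includes the output $\hat x\in\mathcal X$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

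**Definition 3.4.** *A protocol is $(\epsilon,\delta)$-DP if $\mathbb P(\Pi(S)\in A)\le e^\epsilon\,\mathbb P(\Pi(S')\in A)+\delta$ for every event $A$ and all datasets $S,S'$ that differ in one record.*

This guarantee is information-theoretic. Under computational DP, the curators could emulate a single curator by secure computation (Mironov et al., 2009).

## 4 TWO-CURATOR PROTOCOLS

### 4.1 The Messages

Our protocols run in $K$ phases. Each phase uses a fresh block $S$ of $\bar n=\lfloor n/K\rfloor$ outer records and $\bar m=\lfloor m/K\rfloor$ inner records. Given parameters $T$ and $B$, put

$$\sigma_{\rm out}=\frac{6\sqrt{T\log(1/\delta)}}{\epsilon\bar n},\qquad \sigma_{\rm in}=\frac{6\sqrt{T\log(1/\delta)}}{\epsilon\bar m}.$$

There are three kinds of message.

- $\mathrm{Value}(x)$: the inner curator sends $g_S(x)+\mathcal N(0,\sigma_{\rm in}^2I_p)$.
- $\mathrm{Slope}(y)$: the outer curator sends $\nabla f_S(y)+\mathcal N(0,\sigma_{\rm out}^2I_p)$.
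- $\mathrm{Pullback}(x,\lambda)$: the inner curator sends $\frac1{\bar m}\sum_j\mathrm{clip}_B(\nabla G(x;\zeta_j)\lambda)+\mathcal N(0,B^2\sigma_{\rm in}^2I_d)$.

**Theorem 4.1.** *A protocol that sends each kind of message at most $T$ times per block is $(\epsilon,\delta)$-DP. This holds for any adaptive choice of $x\in\mathcal X$, $y$ and $\lambda$, so each curator is protected even if the other deviates.*

### 4.2 Strongly Convex Case

For a well-conditioned problem, it is enough to apply the chain rule in public.

> **Algorithm 1: Public Chain Rule**
>
> Set $T=B=1$ and $K=\lceil24\mu^{-1}\log(2\min\{n,m\})\rceil$. Choose $x\in\mathcal X$.
>
> In each of the $K$ phases:
> 1. $z=\mathrm{Value}(x)$, $\lambda=\mathrm{Slope}(z)$, $v=\mathrm{Pullback}(x,\lambda)$.
> 2. $x\leftarrow\mathrm{proj}_{\mathcal X}(x-v/4)$.
>
> Return $x$. If $K>\min\{n,m\}$, return the initial point instead.

**Theorem 4.2.** *Under Assumption 3.2, Algorithm 1 is $(\epsilon,\delta)$-DP and has excess population loss $\tilde O(\alpha_{\rm sc}/\mu^3)$. A single curator can achieve*

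$$\tilde O\left(\frac1{\mu^3}\Big(\frac1n+\frac1m+\frac{d}{\epsilon^2n^2}+\frac d{\epsilon^2m^2}\Big)\right).$$

We regard $\mu$ as fixed and have not optimized its exponent.

### 4.3 Convex Case

Without strong convexity we use many rounds, so each Value message is very noisy. The outer gradient is therefore evaluated at the running average of these messages.

> **Algorithm 2: Phased Public Tracking**
>
> If $\alpha\ge1$, return any point. If $C_f>1/\alpha$, replace $F(y;\xi)$ by its Moreau envelope $\min_{y'}\{F(y';\xi)+\|y'-y\|^2/(2\alpha)\}$.
>
> Set $K=\lceil2\log_2(1/\alpha)\rceil$, $T=\lceil\alpha^{-2}\rceil$ and $B=1+\sigma_{\rm out}(\sqrt k+\sqrt{2\log(1/\alpha)})$. Choose $c_0\in\mathcal X$.
>
> In phase $s=1,\dots,K$, set $\mu_s=2^s\alpha$, $y_1=0$ and $w_1=0$. For $t=1,\dots,T$:
> 1. $x_t=\mathrm{proj}_{\mathcal X}(c_{s-1}-w_t/\mu_s)$.
> 2. $z_t=\mathrm{Value}(x_t)$, $\lambda_t=\mathrm{Slope}(y_t)$, $v_t=\mathrm{Pullback}(x_t,\lambda_t)$.
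> 3. $y_{t+1}=y_t+(z_t-y_t)/t$ and $w_{t+1}=w_t+(v_t-w_t)/t$.
>
> End the phase with $c_s=\frac1T\sum_tx_t$. After the last phase, return $c_K$.

**Theorem 4.3.** *Under Assumption 3.3, Algorithm 2 is $(\epsilon,\delta)$-DP and has excess population loss $\tilde O(\alpha)$. It uses $O(nm)$ evaluations of $G$, $\nabla G$ and the gradient of the possibly smoothed $F$.*

The averaged noise in the tracker has norm about $r$. Treating it as a gradient bias would cost $C_fr$. The proof instead charges it to the regret of the outer curator, which costs only $C_fr^2$.

## 5 LOWER BOUNDS

### 5.1 The Minimax Rate

Both protocols publish noisy inner values in all $p$ coordinates. Our main result says that this is optimal.

**Theorem 5.1.** *There are absolute constants $c,p_0>0$ with the following property. Let $d\ge1$, $p\ge p_0$, $n\le e^{p/200}$ and $\delta\le1/(100\max\{n,m\})$.*

1. *For every $C_f\in[1,\infty]$, there is a problem satisfying Assumption 3.3 on which every $(\epsilon,\delta)$-DP protocol has excess population loss at least $c\min\{1,\alpha\}$ for some $(\mathcal P,\mathcal Q)$.*
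2. *For every $\mu\le10^{-6}$, the same holds under Assumption 3.2, with $c\min\{1,\alpha_{\rm sc}\}$.*

*For arbitrary $p\ge2$ and $n$, the two bounds hold after division by $\sqrt{\log(en)}$ and $\log(en)$, respectively.*

The term involving $r$ arises already for $d=1$ and affine $G$. It persists if the privacy parameter of the outer records is relaxed to $p/1000$.

Here is the idea. The inner mean encodes a key in $\{\pm1\}^{p-1}$, and the outer function has a convex ramp for each key in a sparse random collection. The minimizer reveals whether the inner key belongs to the collection. Privacy of the inner records leaves exponentially many plausible keys after the conversation. To rule out a match, the outer curator would have to certify that almost all of them are absent. The following lemma shows that this cannot be done privately.

**Lemma 5.2 (avoidance).** *Let $\mathcal U$ be finite and $\rho\in(0,1)$, and let $a_u\sim\mathrm{Beta}(\rho,1-\rho)$ be independent for $u\in\mathcal U$. Given $a$, let $\xi_1,\dots,\xi_n\in\{0,1\}^{\mathcal U}$ have independent entries with $\mathbb E[\xi_{iu}\mid a]=a_u$. Suppose an $(\epsilon,\delta)$-DP algorithm, with any $\epsilon>0$, maps these records to a vector $w\in[0,\tau]^{\mathcal U}$, where $\tau\le1$ and $\rho\|w\|_1\le1$. Then*

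$$3\,\mathbb E\min\{1,\langle w,a\rangle\}\ \ge\ \rho\,\mathbb E\|w\|_1-n\,(e^\epsilon\sqrt\tau+\delta).$$

The truncation at 1 is essential. It is what turns the lemma into a lower bound on the overlap of two transcript distributions.

### 5.2 Least Squares

The losses used for Theorem 5.1 have exponentially many pieces. A polynomial gap remains when each outer record is just a matrix.

**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following holds for all large $p$. There is a problem with $d=1$, linear $G$ and convex quadratic $F$ on which every $(\epsilon,\delta)$-DP protocol with*

$$\delta\le(\epsilon/p)^4\qquad\text{and}\qquad\max\{n,m\}\le c\,p^{1/6}/\epsilon$$

*has excess population loss at least $c$ for some $(\mathcal P,\mathcal Q)$. The problem satisfies Assumptions 3.1 and 3.2 with $\mu=1/250$, except that $F$ is 1-Lipschitz only on the unit ball, which contains the range of $G$. The single-curator bound of Theorem 4.2 applies to it.*

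## 6 CONCLUSION

The absence of the inner dimension from private SCO bounds depends on having a curator who sees both samples. With two curators the rate contains the term $\min\{r,C_fr^2\}$, which is necessary and, up to logarithms, sufficient.

Two questions remain open. For convex compositions that are neither layerwise convex nor strongly convex, our lower bound applies, but we have no matching upper bound. For least squares, we do not claim that the exponent $1/6$ is optimal.

# Supplementary Materials

Appendix A collects general tools. Appendix B analyzes the protocols, and Appendix C proves the lower bounds.

## A Supporting Lemmas

We use the standard *rectangle property*: if the two curators' parameters, data and coins are independent, they remain independent given $\Pi$. It follows by induction on the messages, since each new message, given the earlier ones, is a function of one side only.

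When a record is singled out, $\Pi'$ denotes the transcript obtained after replacing that record by a fresh draw from the same distribution. Given the distribution, $\Pi'$ has the same law as $\Pi$ and is independent of the original record.

**Lemma A.1.** *Let $X$ be a function of the distribution, one record and an $(\epsilon,\delta)$-DP output $\Pi$. Let $X'$ be the same function evaluated at $\Pi'$. Then*

$$\mathbb EX-\mathbb EX'\le2\epsilon\,\mathbb E|X'|+\min\big\{2\delta\sup|X|,\ \sqrt\delta\,(\|X\|_{L_2}+\|X'\|_{L_2})\big\}.$$

*Proof.* Let $b,b'$ be densities of the two joint laws. Pointwise,

$$|b-b'|\le(e^\epsilon-1)b'+(b-e^\epsilon b')_++(b'-e^\epsilon b)_+.$$

By privacy, each of the last two terms has integral at most $\delta$. They are also bounded by $b$ and $b'$, respectively. Integrate against the absolute value of the function, using either its supremum or Cauchy–Schwarz. Finally, $e^\epsilon-1\le2\epsilon$. □

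**Lemma A.2.** *Let $\theta$ be uniform on $[-\gamma,\gamma]^q$, where $\gamma=10^{-3}\min\{1,\sqrt q/(\epsilon N)\}$, and let $U=\mathrm{sign}(\theta)$. Given $\theta$, draw $\zeta_1,\dots,\zeta_N\in\{\pm1\}^q$ with independent entries and mean $\theta$. If $\Pi$ is an $(\epsilon,\delta)$-DP function of these records and $\delta\le1/(100N)$, then*

$$I(U;\Pi)\le10^{-4}q\qquad\text{and}\qquad\mathbb E\|\mathbb E[U\mid\Pi]\|^2\le10^{-4}q.$$

*Proof.* Put $v_l=\mathbb E[U_l\mid\Pi,U_{-l}]$ and $V=\sum_l\mathbb Ev_l^2=\sum_l\mathbb E[v_lU_l]$. The second quantity in the lemma is at most $V$ by Jensen's inequality. So is the first: independence of the signs gives $I(U;\Pi)\le\sum_lI(U_l;\Pi\mid U_{-l})$, and relative entropy is at most $\chi^2$-divergence.

Fix $\theta_{-l}$ and let $\phi(t)=\mathbb E[v_l\mid\theta_l=t,\theta_{-l}]$, a polynomial in $t$. Integration by parts and differentiation of the likelihood give

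$$\int_{-\gamma}^\gamma\phi(t)\,\mathrm{sign}(t)\,dt=\int_{-\gamma}^\gamma(\gamma-|t|)\phi'(t)\,dt,\qquad 
\phi'(t)=\mathbb E\Big[v_l\sum_j\frac{\zeta_{jl}-t}{1-t^2}\,\Big|\,\theta_l=t,\theta_{-l}\Big].$$

Hence $V=\sum_j\mathbb EX_j$, where

$$X_j=\sum_lv_l\,\frac{\gamma-|\theta_l|}{1-\theta_l^2}\,(\zeta_{jl}-\theta_l).$$

The fraction lies in $[0,\gamma]$. Therefore $|X_j|\le2\gamma q$, $\mathbb EX_j'=0$ and $\mathbb EX_j'^2\le\gamma^2V$. Lemma A.1 yields $V\le2\epsilon\gamma N\sqrt V+4\delta\gamma Nq$. It follows that $V\le4\epsilon^2\gamma^2N^2+8\delta\gamma Nq\le10^{-4}q$. □

**Lemma A.3.** *If $\psi$ has an $L$-Lipschitz gradient and $y_{t+1}=y_t+(z_t-y_t)/t$, then*

$$T\psi(y_{T+1})\le\sum_{t=1}^T\Big[\psi(y_t)+\langle\nabla\psi(y_t),z_t-y_t\rangle+\frac L{2t}\|z_t-y_t\|^2\Big].$$

*Proof.* By smoothness, the $t$-th summand is at least $t\psi(y_{t+1})-(t-1)\psi(y_t)$. Sum over $t$. □

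## B Privacy and Utility Analysis of the Protocols

### B.1 Proof of Theorem 4.1

We use three facts about zero-concentrated DP (zCDP) from Bun and Steinke (2016). A Gaussian release with sensitivity $\Delta$ and variance $\sigma^2$ is $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

The three sensitivities are $2/\bar m$, $2/\bar n$ and $2B/\bar m$, so each release costs $\epsilon^2/(18T\log(1/\delta))$. A record enters at most $2T$ releases. Thus $\varrho\le\epsilon^2/(9\log(1/\delta))$, which gives $(\epsilon,\delta)$-DP. □

### B.2 Proof of Theorem 4.2

The excess loss never exceeds 1. If $K>\min\{n,m\}$, then $\alpha_{\rm sc}\ge1/K$ and the claim is trivial, so assume otherwise.

Consider one phase and condition on its starting point $x$. Put $J=\nabla g_S(x)$ and $\lambda^*=\nabla f(g(x))$. The error $e=v-\nabla\Phi(x)$ equals

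$$[v-J\nabla f_S(z)]+J[\nabla f_S(z)-\nabla f_S(g(x))]+J[\nabla f_S(g(x))-\lambda^*]+[J-\nabla g(x)]\lambda^*.$$

Clipping is nonexpansive and fixes each vector $\nabla G(x;\zeta_j)\nabla f_S(z)$. Also, each $\nabla G$ has squared Frobenius norm at most $k$. The first term therefore has second moment at most $d\sigma_{\rm in}^2+k\sigma_{\rm out}^2$. Since the block is fresh, the other three have second moments at most $p\sigma_{\rm in}^2+1/\bar m$, $1/\bar n$ and $1/\bar m$. Hence $\mathbb E\|e\|^2=O(K^2\log(1/\delta)\,\alpha_{\rm sc})$.

The function $\Phi$ is 2-smooth, and the next point $x^+$ minimizes $\langle v,u-x\rangle+2\|u-x\|^2$ over $u\in\mathcal X$. For every $u\in\mathcal X$, Young's inequality and convexity give

$$\Phi(x^+)\le\Phi(x)+\langle v,x^+-x\rangle+2\|x^+-x\|^2+\tfrac14\|e\|^2\le\Phi(u)+3\|u-x\|^2+\tfrac12\|e\|^2.$$

Take $u=x+\frac\mu{12}(x^*-x)$ and use $\|x-x^*\|^2\le2(\Phi(x)-\Phi(x^*))/\mu$. Then

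$$\Phi(x^+)-\Phi(x^*)\le(1-\mu/24)\,(\Phi(x)-\Phi(x^*))+\tfrac12\|e\|^2.$$

Iterating over the $K$ phases proves the first claim.

A single curator releases only $\nabla\Phi_S(x)$ plus Gaussian noise in $\mathbb R^d$. The sensitivity is at most $\max\{2/\bar n,4/\bar m\}$, and the same recursion gives the second claim. This version evaluates $\nabla F$ only on the unit ball. □

### B.3 Proof of Theorem 4.3

Assume $\alpha<1$. The Moreau envelope is convex, 1-Lipschitz and $1/\alpha$-smooth, and it is within $\alpha/2$ of $F$. Its gradients are subgradients of $F$, so Assumption 3.3 is preserved. We may thus assume that $F$ is $L$-smooth with $L=\min\{C_f,1/\alpha\}$. The definition of $\alpha$ gives

$$L\le1/\alpha,\qquad Lr^2\le\alpha,\qquad k\sigma_{\rm out}^2+d\sigma_{\rm in}^2+B=\tilde O(1),\qquad p\sigma_{\rm in}^2/T=\tilde O(r^2).\tag{1}$$

Fix a phase $s$. Write $R(x)=\frac{\mu_s}2\|x-c_{s-1}\|^2$, and let $x_s^\circ$ minimize $\Phi_S+R$ on $\mathcal X$.

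**Lemma B.1.** *Given the block and the earlier phases, $\mathbb E(\Phi_S+R)(c_s)\le(\Phi_S+R)(x_s^\circ)+\tilde O(\alpha)$.*

*Proof.* Let $\ell_t(z)=f_S(y_t)+\langle\nabla f_S(y_t),z-y_t\rangle$. We have $\mathbb E\|z_t-y_t\|^2\le4(1+p\sigma_{\rm in}^2)$, and the noise in $z_t$ is independent of $\ell_t$. Lemma A.3 and (1) give

$$\mathbb Ef_S(y_{T+1})\le\frac1T\sum_t\mathbb E\,\ell_t(g_S(x_t))+\tilde O(\alpha).\tag{2}$$

Next, $\psi(w)=\max_{x\in\mathcal X}\{-\langle w,x\rangle-R(x)\}$ is $1/\mu_s$-smooth, with $\nabla\psi(w_t)=-x_t$. Apply Lemma A.3 to $\psi$ and the sequence $v_t$, and bound $\psi(w_{T+1})$ from below by choosing $x=x_s^\circ$. Since $\mathbb E\|v_t-w_t\|^2\le4B^2(1+d\sigma_{\rm in}^2)$ and $\mu_sT\ge1/\alpha$, we obtain

$$\frac1T\sum_t\mathbb E\big[\langle v_t,x_t-x_s^\circ\rangle+R(x_t)\big]\le R(x_s^\circ)+\tilde O(\alpha).\tag{3}$$

By Assumption 3.3, $\ell_t\circ g_S$ is convex and at most $\Phi_S$. Hence

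$$\ell_t(g_S(x_t))\le\Phi_S(x_s^\circ)+\langle\nabla g_S(x_t)\nabla f_S(y_t),\,x_t-x_s^\circ\rangle.\tag{4}$$

Let $\nu$ be the noise in $\lambda_t$. Gaussian concentration gives $\mathbb P(\|\nabla G(x_t;\zeta_j)\nu\|>\sigma_{\rm out}(\sqrt k+u))\le e^{-u^2/2}$. Clipping thus changes each summand of $v_t$ by at most $2\sigma_{\rm out}\alpha$ in expected norm. So the conditional mean of $v_t$ given the earlier rounds is within $\tilde O(\alpha)$ of $\nabla g_S(x_t)\nabla f_S(y_t)$. Combining (2)–(4) with convexity of $R$ yields

$$\mathbb E[f_S(y_{T+1})+R(c_s)]\le(\Phi_S+R)(x_s^\circ)+\tilde O(\alpha).\tag{5}$$

It remains to remove the noise from $y_{T+1}=\frac1T\sum_tg_S(x_t)+\bar\nu$. Here $\bar\nu\sim\mathcal N(0,\sigma_{\rm in}^2I_p/T)$, and it is correlated with $c_s$. Put $\lambda=\nabla f_S(g_S(c_s)+\bar\nu)$. Convexity of $f_S$ and of $\langle\lambda,g_S(\cdot)\rangle$ gives

$$f_S(y_{T+1})-f_S(g_S(c_s)+\bar\nu)\ge\Big\langle\lambda,\frac1T\sum_tg_S(x_t)-g_S(c_s)\Big\rangle\ge0.$$

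Therefore $\Phi_S(c_s)\le f_S(y_{T+1})+\sup_xY_x$, where $Y_x=f_S(g_S(x))-f_S(g_S(x)+\bar\nu)$.

For fixed $x$, Jensen's inequality gives $\mathbb EY_x\le0$, and $Y_x-\mathbb EY_x$ is sub-Gaussian with variance proxy $\sigma_{\rm in}^2/T$. Moreover, $Y_x$ is 2-Lipschitz in $x$. An $\alpha$-net of $\mathcal X$ of size at most $(3/\alpha)^d$ gives

$$\mathbb E\sup_xY_x\le2\alpha+\sigma_{\rm in}\sqrt{2d\log(3/\alpha)/T}=\tilde O(\alpha).$$

Together with (5), this proves the lemma. □

**Lemma B.2.** *Given the earlier phases, $\mathbb E[\Phi(x_s^\circ)-\Phi_S(x_s^\circ)]\le\tilde O(\alpha)$.*

*Proof.* Write $x=x_s^\circ$, and let $x'$ be the minimizer after one record is replaced.

For an outer record, the objective changes by a $(2/\bar n)$-Lipschitz function. Strong convexity gives $\|x-x'\|\le2/(\alpha\bar n)$.

For an inner record, put $\lambda=\nabla f_S(g_S(x))$, $\lambda'=\nabla f_S(g_{S'}(x'))$ and $e=g_{S'}-g_S$. By first-order optimality, $x$ minimizes the $\mu_s$-strongly convex function $\langle\lambda,g_S(\cdot)\rangle+R$, and likewise for $x'$. Adding the two growth inequalities and using co-coercivity of $\nabla f_S$ gives

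$$\begin{aligned}\mu_s\|x-x'\|^2&\le-\langle\lambda-\lambda',g_S(x)-g_{S'}(x')\rangle+\langle\lambda',e(x)\rangle-\langle\lambda,e(x')\rangle\\
&\le-\frac{\|\lambda-\lambda'\|^2}{L}+\frac{2\|\lambda-\lambda'\|}{\bar m}+\frac{2\|x-x'\|}{\bar m}\ \le\ \frac L{\bar m^2}+\frac{2\|x-x'\|}{\bar m}.\end{aligned}$$

By (1), $\|x-x'\|\le\beta:=3/(\alpha\bar m)$.

Exchanging one outer record with an independent copy shows that $\mathbb E[f(g(x))-f_S(g(x))]\le2/(\alpha\bar n)$. It remains to bound $\mathbb E\|g_S(x)-g(x)\|$. We use the centering device of Bousquet et al. (2020).

Let $x^{(j)}$ be the minimizer with $\zeta_j$ resampled. Let $D_j$ be the average of $G(x^{(j)};\zeta_j)-g(x^{(j)})$ over the resampled record, and let $\mathbb E_l$ integrate over $\zeta_l$. Then $D_j$ is within $2\beta$ of $G(x;\zeta_j)-g(x)$. Also $\|D_j\|\le2$, $\mathbb E_jD_j=0$, and $\|D_j-\mathbb E_lD_j\|\le2\beta$ for $l\ne j$. Consequently, for $l\neq j$,

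$$\mathbb E\langle D_j,D_l\rangle=\mathbb E\langle D_j-\mathbb E_lD_j,\ D_l-\mathbb E_jD_l\rangle\le4\beta^2.$$

This gives $\mathbb E\|g_S(x)-g(x)\|\le4\beta+2/\sqrt{\bar m}$. All these terms are $\tilde O(\alpha)$, because $\alpha^2\ge1/\min\{n,m\}$. □

*Proof of Theorem 4.3.* Set $x_0^\circ=x^*$. Lemma B.1 and strong convexity give $\mu_s\mathbb E\|c_s-x_s^\circ\|^2=\tilde O(\alpha)$. This also holds for $s=0$, with $\mu_0=\alpha$.

The point $x_{s-1}^\circ$ is independent of block $s$, so $\mathbb E\Phi_S(x_{s-1}^\circ)\le\mathbb E\Phi(x_{s-1}^\circ)+1/\sqrt{\bar m}$. By optimality of $x_s^\circ$ and Lemma B.2,

$$\mathbb E[\Phi(x_s^\circ)-\Phi(x_{s-1}^\circ)]\le\mu_{s-1}\mathbb E\|c_{s-1}-x_{s-1}^\circ\|^2+\tilde O(\alpha)=\tilde O(\alpha).$$

Sum over the phases. Since $\mu_K\ge1/\alpha$, we also have $\mathbb E\|c_K-x_K^\circ\|=\tilde O(\alpha)$, and $\Phi$ is 1-Lipschitz. This proves the loss bound. The number of evaluations is $O(T(n+m))=O(nm)$. □

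## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 5.2

Let $W=\langle w,a\rangle$. Draw one more record $\xi_0$, which the algorithm does not see. Averaging over this record, define

$$\phi(w,a):=\mathbb E_{\xi_0}e^{-\langle w,\xi_0\rangle}=\prod_u\big(1-a_u(1-e^{-w_u})\big).$$

Since $w_u/2\le1-e^{-w_u}\le w_u$, we have $1-W\le\phi\le e^{-W/2}$. Hence

$$\phi W\le\min\{1,W\}\qquad\text{and}\qquad1-\phi\le\min\{1,W\}.\tag{6}$$

The output depends on $a$ only through the records. Beta conjugacy therefore gives

$$(n+2)\,\mathbb E[a_u\mid\xi_0,\dots,\xi_n,w]=\rho+\sum_{i=0}^n\xi_{iu}.$$

Multiply by $w_ue^{-\langle w,\xi_0\rangle}$, sum over $u$, drop the nonnegative term $i=0$, and take expectations. After subtracting $n\,\mathbb E[\phi W]$ from both sides, we get

$$2\,\mathbb E[\phi W]\ge\rho\,\mathbb E[\phi\|w\|_1]-\sum_{i=1}^n\mathbb EX_i,\qquad X_i:=\phi\,\langle w,a-\xi_i\rangle.\tag{7}$$

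By (6), $X_i\le\phi W\le1$. Let $X_i'$ be the same expression evaluated at the output obtained after resampling record $i$. Privacy gives

$$\mathbb EX_i\le\mathbb E(X_i)_+\le e^\epsilon\,\mathbb E(X_i')_++\delta.$$

Given $a$, the resampled output is independent of $\xi_i$. Thus

$$\mathbb EX_i'^2\le\mathbb E\Big[\phi^2\sum_uw_u^2a_u\Big]\le\tau\,\mathbb E[\phi^2W]\le\tau.$$

So $\mathbb EX_i\le e^\epsilon\sqrt\tau+\delta$. Finally, (6) and $\rho\|w\|_1\le1$ give $\rho\phi\|w\|_1\ge\rho\|w\|_1-\min\{1,W\}$. Substituting these bounds and (6) into (7) proves the lemma. □

### C.2 Proof of Theorem 5.1

It suffices to prove each term of the rates separately, capped at 1. Steps 1–3 treat the term involving $r$. In these steps, $o(1)$ refers to $p\to\infty$, uniformly in the other parameters.

**Step 1: the problem.** Put $q=p-1$, $\gamma=10^{-3}\min\{1,\sqrt q/(\epsilon m)\}$ and $\kappa=10^{-5}$. Write

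$$\mathsf M\varphi(y)=\min_{y'}\Big\{\varphi(y')+\frac{C_f}2\|y'-y\|^2\Big\},$$

with $\mathsf M\varphi=\varphi$ if $C_f=\infty$. This operator is monotone in $\varphi$. Let $H=\mathsf M|\cdot|$ be the Huber function, and put $h=H(\gamma)$. Then

$$H(\gamma/32)\ge h/1024,\qquad h\ge\tfrac12\min\{\gamma,C_f\gamma^2\}=\Omega(\min\{1,r,C_fr^2\}).$$

Let $\mathcal X=[0,1]$ and $\mathcal U=\{\pm1\}^q$. For $d>1$, embed this segment in $\mathbb R^d$. An inner record is a vector $\zeta\in\mathcal U$, and an outer record is a subset $\xi\subseteq\mathcal U$. Define

$$\ell_u(y)=\frac1{\sqrt2}\Big(\frac{\langle u,y_{1:q}\rangle}{\sqrt q}-y_p\Big)-\frac\gamma8,\qquad\varphi_\xi=\max\Big\{0,\max_{u\in\xi}\ell_u\Big\},$$

$$G(x;\zeta)=\frac1{\sqrt2}\Big(\frac\zeta{\sqrt q},\,x\Big),\qquad F(y;\xi)=\frac12\,\mathsf M\varphi_\xi(y)+\frac\kappa2H(y_p).$$

Assumptions 3.1 and 3.3 hold. When $C_f=1$, the last term contributes $\kappa x^2/8$ to every composition, so Assumption 3.2 holds for $\mu\le10^{-6}$.

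Each $\ell_u$ has a unit gradient, and $\varphi_\xi\le\|\cdot\|$. By monotonicity of $\mathsf M$,

$$0\le\mathsf M\varphi_\xi(y)\le\min\{\varphi_\xi(y),H(\|y\|)\},\qquad\mathsf M\varphi_\xi(y)\ge H(\ell_u(y)_+)\ \text{ for }u\in\xi.\tag{8}$$

Let $\mathcal Q$ have independent coordinates with mean $\theta\in[-\gamma,\gamma]^q$. Let $\mathcal P$ include each key $u$ independently with probability $a_u$. Then

$$\ell_u(g(x))=\frac12\Big(\frac{\langle u,\theta\rangle}q-x-\frac\gamma4\Big).\tag{9}$$

**Step 2: two priors with overlapping transcripts.** Put $\rho=2^{-q}e^{q/40}$. Under the prior $\mathbb P_0$, the vector $\theta$ is uniform on $[-\gamma,\gamma]^q$ and the $a_u$ are $\mathrm{Beta}(\rho,1-\rho)$, all independently. Let $U=\mathrm{sign}(\theta)$. The prior $\mathbb P_1$ has density $a_U/\rho$ with respect to $\mathbb P_0$. Under either prior, the samples are drawn independently from $\mathcal P$ and $\mathcal Q$ once $(a,\theta)$ is chosen.

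Under $\mathbb P_0$, either curator can regard the other's data as independent randomness, so Lemmas A.2 and 5.2 both apply. Put $\pi_u=\mathbb P_0(U=u\mid\Pi)$. Lemma A.2 gives

$$\mathbb E_0\log(2^q\pi_U)=I(U;\Pi)\le10^{-4}q.$$

The negative part of this logarithm has expectation at most 1, since $t\log(1/t)\le1$. For large $q$, Markov's inequality gives $\mathbb P_0(\pi_U>2^{-q}e^{q/80})\le0.01$.

Define a function of the transcript by

$$w_u=\frac{\pi_u}\rho\,\mathbf 1\{\pi_u\le2^{-q}e^{q/80}\}.$$

Then $w_u\le e^{-q/80}$, $\rho\|w\|_1\le1$ and $\rho\,\mathbb E_0\|w\|_1\ge0.99$. For large $p$, Lemma 5.2 yields

$$3\,\mathbb E_0\min\{1,\langle w,a\rangle\}\ge0.99-ne^{\epsilon-q/160}-n\delta\ge0.9.$$

This is the only use of outer privacy in Steps 1–3, and it remains valid with $p/1000$ in place of $\epsilon$.

By the rectangle property, $\mathbb E_0[a_U/\rho\mid\Pi,a]=\langle\pi,a\rangle/\rho\ge\langle w,a\rangle$. So every event $A$ determined by the transcript satisfies

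$$\mathbb P_0(A)+\mathbb P_1(A^c)\ge\mathbb E_0\big[\mathbf 1_A+\mathbf 1_{A^c}\langle w,a\rangle\big]\ge0.3.\tag{10}$$

**Step 3: the priors require different outputs.** Take $A=\{\hat x\ge\gamma/16\}$.

Consider $\mathbb P_0$ first. Let $\eta$ be the sum of $a_u$ over the keys with $\langle u,\theta\rangle>\gamma q/4$. By Hoeffding's inequality there are at most $2^qe^{-q/32}$ such keys. Hence $\mathbb E_0\eta\le e^{-q/160}$, and $\eta\le\kappa/2048$ with probability $1-o(1)$. By (8) and (9), $2\Phi(0)\le\eta h$. On $A$ we have $2\Phi(\hat x)\ge\kappa h/1024$. Outside an event of probability $o(1)$, the event $A$ therefore implies excess loss $\Omega(h)$.

Under $\mathbb P_1$, the vector $\theta$ is still uniform, so $\langle U,\theta\rangle=\|\theta\|_1\ge3\gamma q/8$ with probability $1-o(1)$. The law of $a_U$ is $\mathrm{Beta}(1+\rho,1-\rho)$. Its density is increasing, so $a_U\ge0.1$ with probability at least $0.9$. Suppose both events hold. On $A^c$, (9) gives $\ell_U(g(\hat x))\ge\gamma/32$, and then (8) gives $2\Phi(\hat x)\ge h/10240$. At $x=\gamma$ all the $\ell_u$ are negative, so $2\Phi(\gamma)\le\kappa h$. Outside an event of probability $0.1+o(1)$, the event $A^c$ therefore implies excess loss $\Omega(h)$.

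By (10), the two Bayes risks sum to $\Omega(h)$. This proves the term $\min\{r,C_fr^2\}$ of $\alpha$. Taking $C_f=1$ proves the term $r^2$ of $\alpha_{\rm sc}$.

**Step 4: the remaining terms.** These come from mean estimation. Let $\mathcal X$ be the centered ball of radius $1/2$. Take $b=0$ in the convex case and $b=1$ in the strongly convex case. Vectors are padded with zeros as needed.

- For the inner terms, let $q=d$, $N=m$, $G(x;\zeta)=\frac12(b\|x\|^2-\langle\zeta,x\rangle/\sqrt q)\,e_1$ and $F(y)=y_1$.
- For the outer terms, let $q=\min\{d,p-1\}\ge k/2$, $N=n$, $G(x)=\frac12(x_{1:q},b\|x\|^2)$ and $F(y;\xi)=\frac12(y_{q+1}-\langle\xi,y_{1:q}\rangle/\sqrt q)$.

Draw the relevant records as in Lemma A.2, with its value of $\gamma$. In both cases the required assumptions hold, and $\Phi(x)$ is a constant multiple of $b\|x\|^2-\langle\vartheta,x\rangle$, where $\vartheta=\theta/\sqrt q$.

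Let $\hat\vartheta=\mathbb E[\vartheta\mid\Pi]$. Since $\mathbb E\|\theta-\gamma U/2\|^2=\gamma^2q/12$, Lemma A.2 gives

$$\|\hat\vartheta\|_{L_2}\le\gamma\,(0.005+12^{-1/2})\le0.3\gamma.$$

For $b=0$, the Bayes risk is at least a constant times $\mathbb E\|\vartheta\|-\mathbb E\|\hat\vartheta\|\ge0.2\gamma$. For $b=1$, it is at least a constant times $\mathbb E\|\vartheta\|^2-\mathbb E\|\hat\vartheta\|^2\ge0.2\gamma^2$. These are the remaining privacy terms. The sampling terms $N^{-1/2}$ and $N^{-1}$ follow from Le Cam's two-point method in the same problems, with $q=1$ and $\theta=\pm1/(4\sqrt N)$.

Step 4 needs only $p\ge2$. If $p<p_0$ or $n>e^{p/200}$, then $r=O(\sqrt{\log(en)}/(\epsilon m))$, so Step 4 alone proves the last sentence of the theorem. □

### C.3 Proof of Theorem 5.3

Let $q\in\{p-2,p-1\}$ be even. We use two published results.

**Lemma C.1** (Klartag and Regev, 2011, Lemma 4.3). *There are absolute constants $c_1,C_1>0$ with the following property. Let $A$ be a measurable set of unit vectors in $\mathbb R^q$, and let $A'$ be a measurable set of $q/2$-dimensional subspaces. Suppose their uniform measures $|A|$ and $|A'|$ are at least $C_1e^{-c_1q^{1/3}}$. If $E$ is a uniform $q/2$-dimensional subspace and $\theta$ is a uniform unit vector in $E$, then $\mathbb P(\theta\in A,\,E\in A')\ge0.8\,|A||A'|$.*

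**Lemma C.2** (log-Sobolev inequality; Meckes, 2019, Chapter 5). *There is an absolute constant $C_2$ such that, for $q\ge3$, every positive smooth probability density $h$ with respect to Haar measure on $SO(q)$, with the Frobenius metric, satisfies $\int h\log h\le\frac{C_2}q\int h\,\|\nabla\log h\|^2$.*

The second result gives an analogue of Lemma A.2.

**Lemma C.3.** *Let $O$ be Haar distributed on $SO(q)$, and let $\psi:SO(q)\to\mathbb R^D$ be smooth and $2\sqrt q$-Lipschitz. Let $\Pi$ be an $(\epsilon,\delta)$-DP function of $N$ records $\psi(O)+Z_i$, where the $Z_i$ are independent standard Gaussian vectors and $\delta\le\epsilon^4/D^2$. Then $I(O;\Pi)\le36C_2\epsilon^2N^2$.*

*Proof.* Fix the mean of the records. The score of $\Pi$ with respect to this mean is $\sum_ib_i(\Pi)$, where $b_i=\mathbb E[Z_i\mid\Pi]$.

Apply Lemma A.1 to $X=\langle b_i(\Pi),Z_i\rangle$. We have $\mathbb EX=\|b_i\|_{L_2}^2$ and $\mathbb EX'=0$. Also $\|X'\|_{L_2}=\|b_i\|_{L_2}\le\sqrt D$ and $\|X\|_{L_2}\le(\mathbb E\|Z_i\|^4)^{1/2}\le\sqrt3D$. Hence

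$$\|b_i\|_{L_2}^2\le2\epsilon\|b_i\|_{L_2}+3\epsilon^2,$$

so $\|b_i\|_{L_2}\le3\epsilon$. The score thus has second moment at most $9\epsilon^2N^2$.

The posterior density of $O$ given $\Pi$ is positive and smooth, because the likelihood is Gaussian and the group is compact. Its logarithmic gradient has norm at most $2\sqrt q$ times that of the score. Apply Lemma C.2 and average over $\Pi$. □

**The problem.** For $\zeta\in\mathbb R^q$ and $\xi\in\mathbb R^{q\times q}$, let $z(\zeta)=\zeta/\sqrt q$ and $M(\xi)=(\xi+\xi^\top)/(2\sqrt q)$. Replace each by zero if its norm exceeds 4. On $\mathcal X=[0,1]$, define

$$G(x;\zeta)=\frac x5\,(z(\zeta),1),\qquad F((y,s);\xi)=\frac1{20}\Big[y^\top(4I+M(\xi))\,y+\Big(s-\frac15\Big)^2\Big],$$

padding with a zero coordinate if necessary. The Hessian of $F$ lies between $0$ and $0.8I$, and $\|\nabla F\|\le1$ on the unit ball. Every composition is $(x-1)^2/500$ plus a convex function. This verifies the stated assumptions, and the single-curator argument in Appendix B.2 applies.

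Given a unit vector $\theta$ and a $q/2$-dimensional subspace $E$ with projector $P_E$, let $\mathcal Q=\mathcal N(\sqrt q\,\theta,I_q)$ and $\mathcal P=\mathcal N(\sqrt q\,P_E,I_{q^2})$. By the standard Gaussian norm bounds, each truncation occurs with probability at most $e^{-q/2}$. Uniformly in $(\theta,E)$,

$$\Phi(x)=\frac1{500}\Big[\big(4+\|P_E\theta\|^2+o(1)\big)x^2+(x-1)^2\Big].$$

Under $\mathbb P_0$, let $\theta$ and $E$ be independent and uniform. Then $\|P_E\theta\|^2\to1/2$ in probability, so $x^*\to2/11$ in probability. Under $\mathbb P_1$, let $E$ be uniform and let $\theta$ be a uniform unit vector in $E$. Then $x^*\to1/6$. By strong convexity, it suffices to show that the two transcript laws have constant overlap.

**The overlap.** Let $L_\theta(S_\zeta)$ and $L_E(S_\xi)$ be the densities of the two sample laws with respect to their $\mathbb P_0$-marginals. Put

$$h_1(\theta)=\mathbb E_0[L_\theta\mid\Pi],\qquad h_2(E)=\mathbb E_0[L_E\mid\Pi].$$

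These are the posterior densities under $\mathbb P_0$. By the rectangle property, for each fixed $(\theta,E)$ the transcript has density $h_1(\theta)h_2(E)$ with respect to its $\mathbb P_0$-law. The likelihood ratio of the two transcript laws is therefore the integral of $h_1h_2$ against the prior $\mathbb P_1$.

Apply Lemma C.3 to $\psi(O)=\sqrt q\,Oe_1$ and to $\psi(O)=\sqrt q\,OP_{E_0}O^\top$, where $E_0$ is a fixed subspace. By Markov's inequality, with $\mathbb P_0$-probability at least $1/2$, both densities satisfy $\int h_i\log h_i\le\Gamma$, where $\Gamma=O(\epsilon^2\max\{n,m\}^2)$.

Fix such a transcript and put $\Lambda=e^{2(\Gamma+1)}$. Since $\int h_i(\log h_i)_+\le\Gamma+1$, at most half the mass of $h_i$ lies on $\{h_i>\Lambda\}$. Hence

$$\int_0^\Lambda|\{h_i>t\}|\,dt=\int\min\{h_i,\Lambda\}\ge\frac12.$$

Levels $t$ with $|\{h_i>t\}|<1/(4\Lambda)$ contribute at most $1/4$ to this integral, so the other levels contribute at least $1/4$. If $c$ is small enough and $p$ is large, then $1/(4\Lambda)\ge C_1e^{-c_1q^{1/3}}$. Applying Lemma C.1 to each pair of these other levels and integrating shows that the likelihood ratio is at least $0.8/16=1/20$.

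It follows that $\mathbb P_0(A)+\mathbb P_1(A^c)\ge1/40$ for every transcript event $A$. Take $A$ to be the event that $\hat x$ is closer to $1/6$ than to $2/11$. Under one of the two priors, $\hat x$ is then a constant distance from $x^*$ with constant probability. This gives constant excess population loss. □
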